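\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{\overline{tr}}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\f}{\bm{f}}
\newcommand{\A}{\bm{A}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[An elementary proof of the matrix $\Phi$-Sobolev inequality]{An Elementary Proof of the Matrix $\Phi$-Sobolev Inequality\\ on the Boolean Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng and Hsieh proved a $\Phi$-Sobolev inequality, with $\Phi(u)=u^{2/p}$ and $1<p<2$, for functions from the uniform Boolean hypercube to the positive semi-definite $d\times d$ matrices. Their argument combines Fourier analysis with matrix hypercontractivity, which rests on the Ball-Carlen-Lieb inequality. We prove the same theorem, with the same constants, from an inequality between two real numbers and a short induction. No Fourier analysis or non-commutative inequality is needed. The method also gives the Gaussian version. Finally, it lowers the defect in the associated log-Sobolev inequalities from $\log d$ to $\frac12+\dots+\frac1d$, which answers a question of Cheng and Hsieh.
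\end{abstract}

\maketitle

\section{Introduction}

A \emph{$\Phi$-Sobolev inequality} controls an entropy of a function by its \emph{Dirichlet energy}. For real-valued functions, the power entropies give a family of such inequalities, due to Beckner \cite{Bec89} in Gauss space, that runs from the Poincar\'e inequality to the logarithmic Sobolev (log-Sobolev) inequality of Gross \cite{Gro75}.

Chen and Tropp \cite{CT14} defined $\Phi$-entropies for random matrices. Motivated by ensembles of quantum states, Cheng and Hsieh then extended Beckner's family to this setting. Their main theorem \cite[Theorem 6]{CH19} concerns a function $\f$ on the uniform hypercube $\{0,1\}^n$ whose values are positive semi-definite $d\times d$ matrices. For $1<p<2$ and $\Phi(u)=u^{2/p}$, it states that
\begin{equation}\label{eq:main}
H_\Phi(\f^p)\le (2-p)\,d^{1-2/p}\,\cE(\f)+\big(1-d^{1-2/p}\big)\tr\E[\f^2].
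\end{equation}
Here $H_\Phi$ is the matrix $\Phi$-entropy, $\cE$ is the energy, and $\tr$ is the normalised trace. The Gaussian $\Phi$-Sobolev inequality and both log-Sobolev inequalities of \cite{CH19} are deduced from Eq.~\eqref{eq:main}.

In this paper, we show that non-commutativity plays no role in Eq.~\eqref{eq:main}. The factor $d^{1-2/p}$ is exactly the cost of replacing $\f$ by its Hilbert-Schmidt norm at the outset. What remains is an inequality that holds in every normed space.

\subsection{Our Results}
\begin{enumerate}
\item We prove Eq.~\eqref{eq:main} for all $n$, $d$ and $p\in(1,2)$ (Theorem~\ref{theo:main}). The whole proof is in Section~\ref{sec:phi}. It uses the binomial series and the inequalities of Bernoulli, Jensen and Minkowski. Matrices enter only through two comparisons of power sums of the eigenvalues of a single matrix. The same argument covers Sobolev functions of a standard Gaussian vector (Theorem~\ref{theo:Gauss}).

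\item For positive semi-definite functions in these two settings, we prove the log-Sobolev inequality of \cite[Corollaries 8 and 9]{CH19} with the defect $\log d$ replaced by $\frac12+\dots+\frac1d$ (Theorem~\ref{theo:log}). It is asked in \cite[Remark 3.2]{CH19} whether the constants obtained there on the hypercube are optimal. They are not optimal for any $d\ge2$, but the defect cannot be taken below $\log d-4$ (Remark~\ref{rem:lower}).
\end{enumerate}

\subsection{Prior work}
\begin{enumerate}
\item The only earlier proof of Eq.~\eqref{eq:main} known to us is the original one, which has three layers. The first is the sharp uniform convexity inequality for Schatten norms of Ball, Carlen and Lieb \cite{BCL94}. The second is the induction by which Ben-Aroya, Regev and de Wolf \cite{BRW08} derive matrix hypercontractivity from it. The third is the Fourier computation of \cite{CH19}, which uses Parseval's identity, a spectral formula for the energy, and a bound on the multipliers $(p-1)^{|S|}$. Kumar and Meka \cite{KM26} recently gave a short proof of the first layer for a range of exponents that includes $1\le p\le3/2$. Our proof needs only the $1\times1$ case of the first layer, replaces the second by an induction on the energy itself, and omits the third.

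\item The scalar ingredients below are classical. Lemma~\ref{lemm:two} is the two-point inequality of Bonami, Gross and Beckner \cite{Bon70,Gro75,Bec75}, with its usual proof. For real-valued functions, Lemma~\ref{lemm:norm} is the hypercube form of Beckner's inequality (see \cite{Bec89,LO00}), and its proof adapts the customary tensorisation by Minkowski's inequality. Applying a scalar Sobolev inequality to the norm of a vector-valued function is also a known device. Cordero-Erausquin and Eskenazis use it, and credit the Gaussian instance to Ledoux \cite[Remark 8 and Proposition 9]{CE24}. Our contribution is the observation that these tools give Eq.~\eqref{eq:main} with no loss in the constants.

\item Matrix Poincar\'e inequalities were reduced to scalar ones by Garg, Kathuria and Srivastava \cite{GKS20}. In Theorem~\ref{theo:log} we test $\f$ on a vector, as they do, and then average over the vector. The harmonic sum produced by this average goes back to the work of Jozsa, Robb and Wootters on subentropy \cite{JRW94}.
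\end{enumerate}

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:ineq} proves the inequalities, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains two routine limiting arguments, neither of which is used for Eq.~\eqref{eq:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\mathbb{M}_d^{\mathrm{sa}}$ for the $d\times d$ Hermitian matrices and $\mathbb{M}_d^+$ for the positive semi-definite ones. The normalised trace is $\tr\triangleq\frac1d\Tr$. The space $\mathbb{M}_d^{\mathrm{sa}}$ always carries the Hilbert-Schmidt norm $\|\A\|_2\triangleq(\Tr\A^2)^{1/2}$, and $\mathbb{C}^d$ carries the Euclidean norm. Logarithms are natural.

The \emph{matrix $\Phi$-entropy} of a random matrix $\bm{Z}\in\mathbb{M}_d^+$ is
\[
H_\Phi(\bm{Z})\triangleq\tr\big[\E\,\Phi(\bm{Z})-\Phi(\E\bm{Z})\big].
\]
We put $\eta(u)\triangleq u\log u$, with $\eta(0)=0$, and write $\Ent\triangleq H_\eta$ for both matrices and scalars.

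\subsection{Dirichlet Energies}\label{sec:energy}
Let $F$ take values in a finite-dimensional normed space $(V,\|\cdot\|)$. Inside expectations we abbreviate $F(X)$ to $F$. We consider two settings.

In the \emph{Bernoulli setting}, $X$ is uniform on $\{0,1\}^n$ and $F:\{0,1\}^n\to V$ is arbitrary. With $X^{\oplus i}$ denoting $X$ with its $i$-th bit flipped, we put
\[
\cD(F)\triangleq\frac14\sum_{i=1}^n\E\big\|F(X)-F(X^{\oplus i})\big\|^2.
\]

In the \emph{Gaussian setting}, $X$ is a standard Gaussian vector in $\mathbb{R}^n$ and $F:\mathbb{R}^n\to V$ belongs to the Gaussian Sobolev space $W^{1,2}$. That is, $F$ and its weak partial derivatives are square-integrable for the law of $X$. We put $\cD(F)\triangleq\sum_{i=1}^n\E\|\partial_iF\|^2$.

In both settings, the energy of a function $\f$ with values in $\mathbb{M}_d^{\mathrm{sa}}$ is
\[
\cE(\f)\triangleq\frac1d\,\cD(\f).
\]
On the hypercube, \cite{CH19} defines the energy as $\frac12\sum_i\tr\E[(\f(X)-\f(\widetilde X^{(i)}))^2]$, where $\widetilde X^{(i)}$ is $X$ with its $i$-th bit resampled. The two definitions agree, because resampling flips the bit with probability $\frac12$.

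\section{Matrix Functional Inequalities}\label{sec:ineq}

\subsection{Matrix $\Phi$-Sobolev Inequalities}\label{sec:phi}

We begin with two real numbers, pass to the hypercube, and introduce matrices last.

\begin{lemm}[Two-Point Inequality]\label{lemm:two}
For $a,b\ge0$ and $1<p<2$,
\[
\frac{a^2+b^2}2-\frac{2-p}4\,(a-b)^2\le\Big(\frac{a^p+b^p}2\Big)^{2/p}.
\]
\end{lemm}

\begin{proof}
By homogeneity and continuity, we may take $a=1+t$ and $b=1-t$ with $|t|<1$. The left-hand side is then $1+(p-1)t^2$. For $k\ge1$, the coefficient $\binom p{2k}$ has $2k-2$ negative factors and is therefore positive. Hence
\[
\Big(\frac{a^p+b^p}2\Big)^{2/p}
=\Big(\sum_{k\ge0}\binom p{2k}t^{2k}\Big)^{2/p}
\ge\Big(1+\frac{p(p-1)}2\,t^2\Big)^{2/p}
\ge1+(p-1)t^2,
\]
where the last step is Bernoulli's inequality.
\end{proof}

\begin{lemm}[Beckner's Inequality for Norms]\label{lemm:norm}
For every $F:\{0,1\}^n\to V$ and $1<p<2$,
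\begin{equation}\label{eq:norm}
\E\|F\|^2-(2-p)\,\cD(F)\le\big(\E\|F\|^p\big)^{2/p}.
\end{equation}
\end{lemm}

\begin{proof}
We use induction on $n$. For $n=0$ the two sides are equal. For $n\ge1$, let $F_0$ and $F_1$ be the functions on $\{0,1\}^{n-1}$ obtained by fixing the last bit. Separating the last term of the energy gives
\[
\cD(F)=\frac{\cD(F_0)+\cD(F_1)}2+\frac14\,\E\|F_0-F_1\|^2.
\]
Put $a=(\E\|F_0\|^p)^{1/p}$ and $b=(\E\|F_1\|^p)^{1/p}$. By the inequalities of Minkowski and Jensen,
\[
(a-b)^2\le\big(\E\|F_0-F_1\|^p\big)^{2/p}\le\E\|F_0-F_1\|^2.
\]
Combining these two facts with the induction hypothesis for $F_0$ and $F_1$, and then applying Lemma~\ref{lemm:two}, we obtain
\[
\E\|F\|^2-(2-p)\,\cD(F)
\le\frac{a^2+b^2}2-\frac{2-p}4\,(a-b)^2
\le\Big(\frac{a^p+b^p}2\Big)^{2/p}
=\big(\E\|F\|^p\big)^{2/p}.\qedhere
\]
\end{proof}

\begin{theo}[Matrix $\Phi$-Sobolev Inequality on the Hypercube {\cite[Theorem 6]{CH19}}]\label{theo:main}
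Let $X$ be uniform on $\{0,1\}^n$ and let $\f:\{0,1\}^n\to\mathbb{M}_d^+$. For $1<p<2$ and $\Phi(u)=u^{2/p}$,
\[
H_\Phi(\f^p)\le (2-p)\,d^{1-2/p}\,\cE(\f)+\big(1-d^{1-2/p}\big)\tr\E[\f^2].
\]
\end{theo}

\begin{proof}
The function $u^{2/p}$ is convex and the function $u^{p/2}$ is subadditive on $[0,\infty)$. Applied to the eigenvalues of $\A\in\mathbb{M}_d^+$, these facts give $\tr[\A^{2/p}]\ge(\tr\A)^{2/p}$ and $\Tr[\A^p]\ge\|\A\|_2^p$. We use the first for $\A=\E\f^p$, the second for $\A=\f(X)$, and then Eq.~\eqref{eq:norm}:
\begin{equation}\label{eq:chain}
\begin{split}
\tr\big[(\E\f^p)^{2/p}\big]
\ge d^{-2/p}\big(\E\Tr[\f^p]\big)^{2/p}
&\ge d^{-2/p}\big(\E\|\f\|_2^p\big)^{2/p}\\
&\ge d^{1-2/p}\big(\tr\E[\f^2]-(2-p)\,\cE(\f)\big).
\end{split}
\end{equation}
Since $H_\Phi(\f^p)=\tr\E[\f^2]-\tr[(\E\f^p)^{2/p}]$, this is the claim.
\end{proof}

This completes the proof of Eq.~\eqref{eq:main}. The rest of the paper gives further consequences of Lemma~\ref{lemm:norm}.

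\begin{theo}[Matrix $\Phi$-Sobolev Inequality in Gauss Space]\label{theo:Gauss}
Let $X$ be a standard Gaussian vector in $\mathbb{R}^n$ and let $\f:\mathbb{R}^n\to\mathbb{M}_d^+$ belong to $W^{1,2}$. For $1<p<2$ and $\Phi(u)=u^{2/p}$, Eq.~\eqref{eq:main} holds with $\cE(\f)=\frac1d\sum_{i=1}^n\E\|\partial_i\f\|_2^2$.
\end{theo}

\begin{proof}
Eq.~\eqref{eq:norm} holds in the Gaussian setting by Lemma~\ref{lemm:clt}, so Eq.~\eqref{eq:chain} applies unchanged.
\end{proof}

Theorem~\ref{theo:Gauss} contains \cite[Theorem 7]{CH19}, which has the larger quantity $\sum_i\E\|\partial_i\f\|_2^2$ in place of $\cE(\f)$. The standing assumptions there are that $\f$ is differentiable and square-integrable. If its energy is infinite, there is nothing to prove. Otherwise $\f$ is locally absolutely continuous on almost every line parallel to an axis, and so belongs to $W^{1,2}$.

\begin{remark}
The Poincar\'e inequalities \cite[Theorems 2 and 4]{CH19} are separate statements, which we neither use nor reprove. As printed, they bound $\tr\E[(\f-\E\f)^2]$ by the expected squares of the induced Hilbert-Schmidt norms of the partial derivatives, and both need a dimensional factor. For the first, take $\f(\bm X)=\Tr\bm X$ with $\bm X$ uniform on $\{\bm0,\bm I\}\subset\mathbb{M}_d^+$: the two sides are $d^2/4$ and $d$. For the second, take $\f(\bm X)=\bm X$ on the $d\times d$ Gaussian unitary ensemble with entries of unit variance: the two sides are $d$ and $1$.
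\end{remark}

\subsection{Matrix Log-Sobolev Inequalities}

Dividing Eq.~\eqref{eq:main} by $2-p$ and letting $p\to2$ gives the defect $\log d$, as in \cite{CH19}. It is better to take this limit in Eq.~\eqref{eq:norm} and to apply the result to the vectors $\f(X)v$. Put
\[
h_d\triangleq\sum_{k=2}^d\frac1k,
\]
so that $h_1=0$ and $h_d<\int_1^d\mathrm{d}u/u=\log d$ for $d\ge2$.

\begin{theo}[Matrix Log-Sobolev Inequality with Harmonic Defect]\label{theo:log}
In the Bernoulli and Gaussian settings of Section~\ref{sec:energy}, every $\f$ with values in $\mathbb{M}_d^+$ satisfies
\[
\Ent(\f^2)\le2\,\cE(\f)+h_d\,\tr\E[\f^2].
\]
\end{theo}

\begin{proof}
Let $\E_v$ denote the average over a uniform unit vector $v\in\mathbb{C}^d$, so that $\E_v[v^*\A v]=\tr\A$. We first show that every $\A\in\mathbb{M}_d^+$ satisfies
\begin{equation}\label{eq:sub}
\E_v\,\eta(v^*\A v)\le\tr\eta(\A)\le\E_v\,\eta(v^*\A v)+h_d\,\tr\A.
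\end{equation}
This is a form of the known comparison between entropy and subentropy (cf.~\cite{JRW94}). Let $\lambda_j$ be the eigenvalues of $\A$, and let $w_j=|v_j|^2$ in a corresponding orthonormal eigenbasis. Then $v^*\A v=\sum_j\lambda_jw_j$ and $\sum_jw_j=1$. Each $w_j$ has the $\mathrm{Beta}(1,d-1)$ law (it equals $1$ if $d=1$), so
\[
\E_v[w_j^s]=\prod_{k=1}^{d-1}\frac k{k+s},\qquad s>0.
\]
The value and the derivative at $s=1$ give $\E_v[w_j]=1/d$ and $\E_v\,\eta(w_j)=-h_d/d$. Since $\eta$ is convex and superadditive,
\[
\sum_jw_j\eta(\lambda_j)\ge\eta\Big(\sum_j\lambda_jw_j\Big)\ge\sum_j\eta(\lambda_jw_j)=\sum_j\big(w_j\eta(\lambda_j)+\lambda_j\eta(w_j)\big).
\]
Averaging over $v$ proves Eq.~\eqref{eq:sub}.

Now use the upper bound in Eq.~\eqref{eq:sub} for $\A=\f(X)^2$ and the lower bound for $\A=\E[\f^2]$. As $v^*\f^2v=\|\f v\|^2$, we get
\[
\Ent(\f^2)-h_d\,\tr\E[\f^2]\le\E_v\Ent\big(\|\f v\|^2\big)\le2\,\E_v\,\cD(\f v)=2\,\cE(\f),
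\]
where the second inequality is Lemma~\ref{lemm:log} with $V=\mathbb{C}^d$. The expectations can be exchanged because $|\eta(\|\f v\|^2)|\le1+|\eta(\|\f\|_2^2)|$, which is integrable by Lemma~\ref{lemm:log} with $V=\mathbb{M}_d^{\mathrm{sa}}$.
\end{proof}

\begin{remark}\label{rem:lower}
Only a bounded improvement on $\log d$ is possible. Take $n=d$, let $u(x)\in\mathbb{C}^d$ be the unit vector with entries $(-1)^{x_j}/\sqrt d$, and let $\f=uu^*$. Then $\f^2=\f$ and $\E\f=\bm I/d$. For neighbouring points $x,y$, we have $\|\f(x)-\f(y)\|_2^2=2-2(1-2/d)^2$. Therefore
\[
\Ent(\f^2)=\frac{\log d}d,\qquad\tr\E[\f^2]=\frac1d,\qquad\cE(\f)=\frac2d\Big(1-\frac1d\Big).
\]
Consequently, the least $D_d$ for which $\Ent(\f^2)\le2\,\cE(\f)+D_d\tr\E[\f^2]$ holds for all $n$ and all $\f:\{0,1\}^n\to\mathbb{M}_d^+$ satisfies
\[
\log d-4\Big(1-\frac1d\Big)\le D_d\le h_d.
\]
\end{remark}

\section{Conclusions}\label{sec:concl}

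The matrix $\Phi$-Sobolev inequality of Cheng and Hsieh follows from the scalar two-point inequality and the triangle inequality for the Hilbert-Schmidt norm. Its dimensional factor comes entirely from comparing power sums of eigenvalues. Averaging over vectors instead gives a smaller log-Sobolev defect, and the optimal defect on the hypercube is $\log d-O(1)$. We have not determined its exact value for $d\ge2$.

\appendix

\section{Miscellaneous Lemmas}\label{app}

Both lemmas are standard consequences of Eq.~\eqref{eq:norm}. The first uses the central limit argument of Gross \cite{Gro75}.

\begin{lemm}[Passage to Gauss Space]\label{lemm:clt}
In the Gaussian setting, Eq.~\eqref{eq:norm} holds for every $F\in W^{1,2}$ and $1<p<2$.
\end{lemm}

\begin{proof}
Both sides are continuous on $W^{1,2}$, where smooth compactly supported functions are dense. So we may assume that $F$ is such a function. For $x\in\{0,1\}^{n\times m}$, let $S_m(x)\in\mathbb{R}^n$ have coordinates $m^{-1/2}\sum_{j=1}^m(-1)^{x_{ij}}$. By Taylor's formula, flipping $x_{ij}$ changes $F(S_m)$ by $\pm2m^{-1/2}\partial_iF(S_m)+O(1/m)$, uniformly in $x$. Thus the hypercube energy of $F\circ S_m$ is
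\[
\cD(F\circ S_m)=\sum_{i=1}^n\E\|\partial_iF(S_m)\|^2+O(m^{-1/2}).
\]
Apply Lemma~\ref{lemm:norm} to $F\circ S_m$ and let $m\to\infty$. All the integrands are bounded continuous functions of $S_m$, so the central limit theorem gives the claim.
\end{proof}

\begin{lemm}[Log-Sobolev Inequality for Norms]\label{lemm:log}
In both settings of Section~\ref{sec:energy}, $\eta(\|F\|^2)$ is integrable and $\Ent(\|F\|^2)\le2\,\cD(F)$.
\end{lemm}

\begin{proof}
Suppose first that $F$ is bounded and not almost surely zero, and put $\psi(p)=(\E\|F\|^p)^{2/p}$. Eq.~\eqref{eq:norm} reads $\psi(2)-\psi(p)\le(2-p)\cD(F)$. Hence
\[
\cD(F)\ge\psi'(2)=\E\big[\|F\|^2\log\|F\|\big]-\frac12\,\eta\big(\E\|F\|^2\big)=\frac12\Ent\big(\|F\|^2\big).
\]
The case $F=0$ is trivial. For unbounded $F\in W^{1,2}$, choose smooth compactly supported functions that converge to $F$ in $W^{1,2}$ and almost everywhere. Since $\eta\ge-1/e$, Fatou's lemma completes the proof.
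\end{proof}

\end{document}
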